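\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F}
\newcommand{\RR}{\mathcal R}
\newcommand{\nn}{\mathfrak n}
\newcommand{\Her}{\operatorname{Her}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hom}{\operatorname{Hom}}

\title{A tame--wild dichotomy for infinitesimal spectral theorems over finite-dimensional real $*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

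\begin{document}
\maketitle

\begin{abstract}
We show that Drozd's tame--wild dichotomy has an analogue for unitary similarity. Let $\A$ be a finite-dimensional real $*$-algebra and $\M$ a finite-dimensional $*$-bimodule, and let unitary matrices over $\A$ act on self-adjoint matrices over $\M$. This covers the singular value, Takagi and Jordan decompositions, and the spectral problem for every $*$-ideal of $\A$. We prove that either the $n\times n$ matrices have a normal form with at most $4n\dim\A$ real parameters for every $n$, or the problem contains orthogonal similarity of pairs of symmetric matrices and needs on the order of $n^2$ parameters. Neither semisimplicity nor positivity is assumed. In the first case, unitary similarity reduces to fewer than $2n\dim\A$ successive problems attached to Dynkin and Euclidean diagrams. If in addition the involution is positive modulo the radical, then every self-adjoint matrix is unitarily similar to a direct sum of blocks of bounded size.
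\end{abstract}

\section{Introduction}

In this paper, we prove that spectral problems over finite-dimensional real $*$-algebras come in only two kinds. Those of the first kind reduce to a succession of classic matrix decompositions, and have linearly many parameters. Those of the second kind contain the problem of classifying two symmetric matrices at once.

Gutin \cite{G22} observed that a number of matrix decompositions become spectral theorems after adjoining a scalar $\delta$ with $\delta^2=0$. They then describe the \emph{infinitesimal} self-adjoint matrices $H\delta$. In general the infinitesimal scalars form a bimodule $\M$ over the ordinary scalars $\A$, and the task is to simplify $UHU^*$, with $H$ self-adjoint over $\M$ and $U$ unitary over $\A$. Problems of this form include:
\begin{itemize}
\item The SVD, and the Takagi, skew-Takagi and Jordan decompositions.
\item The spectral problem over $\A$ itself, or with entries restricted to a $*$-ideal of $\A$.
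\item Systems of linear maps and forms on spaces of which some are Euclidean, some have an indefinite inner product, and some have no inner product.
\item Conjugacy of matrices over a bimodule $N$ by invertible matrices over an algebra $B$, with no involution in sight. For this, take $\A=B\times B^{\mathrm{op}}$ and $\M=N\times N^{\mathrm{op}}$, and let $*$ exchange the factors. Classifying the modules over a finite-dimensional algebra reduces to such a problem \cite{Dr,CB}.
\end{itemize}

What can a spectral theorem look like in this generality? The proposal of \cite{G22,G23} is that a matrix should split into blocks in an essentially unique way. Such uniqueness is governed by the Hermitian Krull--Schmidt theorem \cite{QSS,S88}; see also \cite[\S2.5]{G26}. That theorem applies to hopeless problems just as well as to the SVD, so it does not tell us how many different blocks there are. We take up this second question.

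Answers are known in several special situations. For the last item on our list, over an algebraically closed field, Drozd \cite{Dr} proved that either the blocks of each size lie in finitely many one-parameter families, or the problem contains similarity of pairs of matrices. When every space has a positive definite inner product, the tame cases have been listed for quivers \cite{S98} and for systems of subspaces \cite{BFKSY}. Gutin's thesis \cite[Chapter 6]{G26} describes by quivers what is, in our terms, the case of semisimple $\A$, and notes the contrast there between linearly and quadratically many parameters. When nilpotents and positivity occur together, something new happens. A block in a tame problem can carry many parameters, and tameness can be seen neither in the complexification nor after forgetting the involution (section \ref{sec:example}).

Our main result, theorem \ref{main}, is a dichotomy for all finite-dimensional real $\A$ and $\M$. The proof reduces a matrix one layer at a time. This idea goes back to the algorithms of Littlewood \cite{Li} and Belitskii (see \cite{S00}), and our formulation is close to Crawley-Boevey's \cite{CB}. The additional idea is to reduce \emph{all the conjugates} of a matrix under the automorphisms of a large real closed field simultaneously. Because the conjugates are indistinguishable, the reduction stops after linearly many steps. Because they are all present, tameness allows a block to gain at most two parameters in each step.

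\subsection{Preliminary definitions}\label{sec:prelim}

Algebras are associative and unital. Algebras and bimodules are finite-dimensional, and are over $\R$ until section \ref{sec:tame}. Involutions are linear over the ground field. A \emph{$*$-bimodule} over a $*$-algebra $\A$ is a bimodule $\M$ with a linear map $*$ satisfying $m^{**}=m$ and $(amb)^*=b^*m^*a^*$. We call $(\A,\M)$ a \emph{pair}. The adjoint of a matrix is given by $(H^*)_{ij}=(H_{ji})^*$, and $\Her_n(\M)$ is the space of self-adjoint elements of $\M^{n\times n}$. We say that $H$ and $gHg^{-1}$ are \emph{similar} if $g\in\A^{n\times n}$ is invertible, and \emph{unitarily similar} if also $g^{-1}=g^*$. We write $[a,H]=aH-Ha$. The \emph{commutant} of $H$ is the algebra of all $a$ with $[a,H]=0$.

A self-adjoint idempotent $p\in\A^{n\times n}$ gives a pair $(p\A^{n\times n}p,\,p\M^{n\times n}p)$, which we call a \emph{corner}. Consider more generally objects $(e,H)$, where $e$ is any idempotent matrix and $H=eHe$, with intertwining matrices as morphisms. Morphism spaces are finite-dimensional and idempotents split, so the Krull--Schmidt theorem holds. In particular, summands $(e,0)$ can be cancelled. So two matrices over a corner which are similar over $\A$ are already similar over the corner.

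Let $S$ be a semisimple algebra and $W$ a bimodule. After adjoining $\sqrt{-1}$ to the ground field, they take the form
\[
\prod_i\End(V_i)\qquad\text{and}\qquad\bigoplus_{i,j}\Hom(V_j,V_i)^{a_{ij}}.
\]
The \emph{quiver} of $(S,W)$ has $a_{ij}$ arrows from $j$ to $i$. An element of $W$ is thus a representation of this quiver.

\begin{definition}
We call $(S,W)$ \emph{classic} if each component of its quiver is a Dynkin or Euclidean diagram, where a loop and a double edge count as Euclidean. Equivalently, the symmetric matrix $b_{ij}=a_{ij}+a_{ji}$ has no eigenvalue greater than $2$.
\end{definition}

The real spectral theorem has a loop as its quiver. The SVD, Takagi and skew-Takagi decompositions all have two vertices with one arrow in each direction. In a classic quiver, a vertex has at most four neighbours. The indecomposable representations are known \cite{DF,Na}: over an algebraically closed field, each can be written with entries in the subfield generated by a single scalar $\lambda$.

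\section{The dual number example, and why signs matter}\label{sec:example}

Let $\D=\R[t]/(t^2)$. We take $\A=\M=\D^{2\times2}$ and $a^*=\eta a^T\eta$, and compare two choices of $\eta$.

\subsection{The definite involution}

Let $\eta=I$. We are then looking at symmetric matrices over $\D$, and these can be orthogonally diagonalised. The same is true over $\R[t]/(t^r)$ for every $r$, by truncating the spectral theorem for power series \cite[\S4.8]{G26}. The diagonal entries are unique up to order. So over $\R[t]/(t^r)$ an $n\times n$ matrix has exactly $rn$ parameters, and a single indecomposable block has $r$. Drozd's one-parameter definition of tameness is therefore too narrow for spectral theorems.

\subsection{The indefinite involution}

Let $\eta=\operatorname{diag}(1,-1)$. In a hyperbolic basis, $K\oplus K^T$ is self-adjoint for every $K=K_0+tK_1$ in $\D^{n\times n}$. By Krull--Schmidt, its class leaves finitely many possibilities for the similarity class of $K$.

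Fix a nilpotent $K_0$ with $m$ Jordan blocks of each of the sizes $1,2,3$, so that $n=6m$. Let $E$ be its commutant and $J=\rad E$. The functional $a\mapsto\operatorname{tr}(aK_1)$ on $E$ is arbitrary, and up to conjugation by units of $E$ it is a similarity invariant of $K$. Take a functional vanishing on $J^2$, and restrict it to $J/J^2$. This space has dimension $4m^2$, and the units act on it through a group of dimension $3m^2$. So at least $m^2$ parameters are needed.

The two $*$-algebras are equal as algebras, and their complexifications are isomorphic as $*$-algebras. Only a sign separates linear growth from quadratic growth.

\section{What we mean by tame and wild, and the main theorem}

\begin{definition}
The \emph{number of parameters} $\mu(n)$ of a pair $(\A,\M)$ is the least dimension of a semialgebraic subset of $\Her_n(\M)$ which meets every unitary similarity class. The pair is \emph{tame} if $\mu(n)=O(n)$.
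\end{definition}

\begin{definition}\label{def:wild}
A pair is \emph{wild} if there are $k$ and $H_0,H_1,H_2\in\Her_k(\M)$ with the following property. For any $m$, and any two real symmetric $m\times m$ matrices $X=(X_1,X_2)$ of operator norm at most $1$, put
\[
H(X)=H_0\otimes I_m+H_1\otimes X_1+H_2\otimes X_2 .
\]
Whenever $H(X)$ and $H(Y)$ are similar, there is a real orthogonal $O$ with $OX_1O^T=Y_1$ and $OX_2O^T=Y_2$.
\end{definition}

Conversely, such an $O$ gives a unitary similarity from $H(X)$ to $H(Y)$. A canonical form for a wild pair would therefore classify pairs of symmetric matrices, since any pair can be rescaled to meet the norm bound. Pairs of self-adjoint matrices are the usual benchmark for a hopeless unitary problem \cite{KS,S98}.

In section \ref{sec:method} we attach to self-adjoint matrices certain sequences of reductions, called \emph{towers}. Each reduction in a tower has a \emph{layer}, which is a pair whose algebra is semisimple.

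\begin{theorem}\label{main}
Let $\A$ be a finite-dimensional real $*$-algebra and $\M$ a finite-dimensional $*$-bimodule. Exactly one of the following holds.
\begin{enumerate}
\item Every layer of every tower is classic, and $\mu(n)\le4n\dim\A$ for all $n$. Deciding unitary similarity in $\Her_n(\M)$ reduces to fewer than $2n\dim\A$ successive unitary similarity problems in classic pairs.
\item Some layer of some tower is not classic. The pair is wild, and there is $c>0$ with $\mu(n)\ge cn^2$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound in case 1 does not involve $\M$, and its failure for a single $n$ proves wildness. It is optimal up to the factor $4$, because $\A=\M=\R[t]/(t^r)$ has $\mu(n)=n\dim\A$.
\end{remark}

\begin{remark}
For problems without an involution, Drozd's one-parameter conclusion is finer than our linear bound, and we do not reprove it. We also do not know whether, in every tame pair, the number of parameters of an indecomposable block is bounded independently of its size. Theorem \ref{positive} shows that it is when the involution is positive modulo the radical.
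\end{remark}

\section{The layer-by-layer method for reducing a matrix}\label{sec:method}

Everything in this section is valid over any real closed field. The first definition does not use the involution.

\begin{definition}
Let $e\in\A^{n\times n}$ be an idempotent. A \emph{step} $(E,N,N',H)$ consists of a subalgebra $E\subseteq e\A^{n\times n}e$ containing $e$, two $E$-sub-bimodules $N'\subseteq N$ of $e\M^{n\times n}e$, and $H\in e\M^{n\times n}e$. Writing $J=\rad E$, we require
\[
[E,H]\subseteq N,\qquad JN+NJ\subseteq N'.
\]
The \emph{layer} $(S,W)$ and the \emph{next algebra} $E'$ are
\[
S=E/J,\qquad W=N/(N'+[J,H]),\qquad E'=\{a\in E:[a,H]\in N'\}.
\]
\end{definition}

The Leibniz rule $[ax,H]=a[x,H]+[a,H]x$ shows that $E'$ is an algebra and that $W$ is an $S$-bimodule. We use bars for images in $S$ and $W$. The map $a\mapsto[a,H]$ induces a derivation $S\to W$. Since $S$ is separable, this derivation is $\bar a\mapsto[\bar a,h]$ for some $h\in W$. Define a \emph{symbol map} $\sigma:H+N\to W$ by $\sigma(H+\xi)=h+\bar\xi$. For $a\in E$ and $K,K'\in H+N$, we have $aK-K'a\in N$ and
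\begin{equation}\label{symbol}
\overline{aK-K'a}=\bar a\,\sigma(K)-\sigma(K')\,\bar a .
\end{equation}
In particular, conjugation by a unit of $E$ preserves $H+N$ and conjugates the symbols. The layer, and the notion of a symbol map, are unchanged if $H$ is replaced by another element of $H+N$. Equation \eqref{symbol} also holds for matrices, if we put $\sigma(H\otimes I_m+\xi)=h\otimes I_m+\bar\xi$ for $\xi\in N^{m\times m}$.

A step is \emph{self-adjoint} if $H^*=H$ and $E,N,N'$ are $*$-stable. Its layer is then a pair. In this case $h^*$ gives the same derivation as $h$, so by averaging we always take $h=h^*$.

\begin{lemma}\label{lift}
Consider a step with a symbol map $\sigma$.
\begin{enumerate}
\item The image of $E'$ in $S$ is the commutant of $\sigma(H)$.
\item If $K\in H+N$ and $\sigma(K)$ is conjugate to $\sigma(H)$ by a unit of $S$, then $gKg^{-1}\in H+N'$ for some unit $g$ of $E$. If the step and $K$ are self-adjoint and the unit of $S$ is unitary, then $g$ can be taken unitary.
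\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{symbol}, $\bar a$ commutes with $\sigma(H)$ exactly when $[a-x,H]\in N'$ for some $x\in J$. This gives 1.

For 2, lift the given unit to $u\in E$ and put $K_1=uKu^{-1}$. Then $\sigma(K_1)=\sigma(H)$, so $K_1\equiv H+[x,H]$ modulo $N'$ for some $x\in J$. For $y\in J$ we have
\[
(e+y)K_1(e+y)^{-1}=K_1+[y,K_1](e+y)^{-1}\equiv K_1+[y,H]\pmod{N'}.
\]
Also $[J^2,H]\subseteq N'$. So $g=\exp(-x)u$ works. In the unitary case, first replace $u$ by $u(u^*u)^{-1/2}$, using the finite binomial series. Since $[x,H]^*=-[x^*,H]$, we may then replace $x$ by $(x-x^*)/2$. This makes $g$ unitary.
\end{proof}

\begin{definition}
Let $p\in\A^{n\times n}$ be a self-adjoint idempotent, and let $H=pHp$ be self-adjoint. A \emph{tower} for $(p,H)$ is a sequence of self-adjoint steps $(E_j,N_j,N_{j+1},H)$, for $0\le j<L$, in which $(E_0,N_0)$ is the corner at $p$ and $E_{j+1}=E_j'$.
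\end{definition}

The \emph{radical tower} is the one with $N_{j+1}=J_jN_j+N_jJ_j$, where $J_j=\rad E_j$. We will need other towers as well.

\begin{lemma}\label{rigid}
In a tower, let $K,K'\in H\otimes I_m+N_j^{m\times m}$. If $g\in E_0^{m\times m}$ and $gK=K'g$, then $g\in E_j^{m\times m}$.
\end{lemma}
\begin{proof}
We have $[g,H\otimes I_m]=\xi'g-g\xi$, where $\xi$ and $\xi'$ have entries in $N_j$. If $g$ has entries in $E_i$ for some $i<j$, then the right side has entries in $N_{i+1}$. So $g$ has entries in $E_{i+1}$.
\end{proof}

The two lemmas and \eqref{symbol} give the following reduction.

\begin{proposition}\label{reduce}
Take a tower for $(I,H)$, and a self-adjoint $K\in H+N_j$ with $j<L$. If the symbols of $K$ and $H$ are not unitarily similar in the $j$th layer, then $K$ and $H$ are not unitarily similar. If the symbols are unitarily similar, then $K$ is unitarily similar to an element of $H+N_{j+1}$. So when $N_L=0$, unitary similarity to $H$ is decided by solving at most $L$ successive problems in the layers.
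\end{proposition}

\section{Proving wildness when some layer is not classic}\label{sec:wild}

We first treat semisimple algebras. Write $V^+$ and $V^-$ for the self-adjoint and skew-adjoint parts of a $*$-stable space $V$. Given a pair $(S,W)$ with $S$ semisimple, let $Z\subseteq S_\C$ be the span of the central idempotents belonging to the components of the quiver. Elements of $Z$ commute with all of $W_\C$. Choose a linear complement $Z^c$ of $Z$ in $S_\C$.

The dimension count in the next lemma adapts the one used by Kac \cite{Kac} for quivers without an involution.

\begin{lemma}\label{brick}
Let $S$ be semisimple, and suppose that the pair $(S,W)$ is not classic. After replacing it by a nonzero corner, there are $H_0,H_1,H_2\in W^+$ for which the map
\[
\Phi:Z^c\oplus Z\oplus Z\to W_\C,\qquad(y,z_1,z_2)\mapsto[y,H_0]+z_1H_1+z_2H_2
\]
is injective.
\end{lemma}
\begin{proof}
Extend $*$ complex-linearly. Both $*$ and complex conjugation permute the vertices, and they preserve the numbers $b_{ij}$ and $\dim V_i$.

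\textbf{Choosing the corner:} Take a component on which $(b_{ij})$ has an eigenvalue greater than $2$, and let $\Gamma$ be the union of its images under these symmetries. Approximate its Perron--Frobenius vector rationally, add up the images, and clear denominators. This gives an invariant positive integer vector $d$ on $\Gamma$ with
\[
\rho_i:=\sum_jb_{ij}d_j-2d_i>0\qquad(i\in\Gamma).
\]
We may assume that $\dim V_i$ divides $d_i$. Each orbit of vertices gives a central self-adjoint idempotent of $S$. A diagonal matrix of such idempotents gives a corner with quiver $\Gamma$ and with $\dim V_i=kd_i$, for any chosen integer $k\ge1$. We will take $k$ large. The constants $c,c'$ below do not depend on $k$.

Injectivity is a Zariski open condition, and $W^+$ is Zariski dense in $W_\C^+$. So it is enough to find complex $H_0,H_1,H_2$, and we can do so separately on each $*$-orbit of components. For the rest of the proof, $S$ and $W$ are complex, and $\Gamma$ is either connected or has two components exchanged by $*$.

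\textbf{What a large commutant contains:} Suppose that the commutant $E$ of some $H\in W^+$ is larger than $Z$. We claim that $E$ contains an element $f=\pm f^*$ of one of three kinds:
\begin{enumerate}
\item $f\ne0$ and $f^2=0$;
\item $f$ is a self-adjoint idempotent other than $0$ and $1$;
\item $\Gamma$ is connected, and $f=e-e^*$ for an idempotent $e$ with $e+e^*=1$.
\end{enumerate}
If $\rad E\neq0$, then its last nonzero power supplies the first kind. A semisimple complex algebra with a linear involution, and with no element of the second kind, is $\C$, or $\C\times\C$ with the exchange involution, or $\C^{2\times2}$ with the symplectic involution. As $E\ne Z$, the first is impossible, and the second forces $\Gamma$ to be connected and gives the third kind. In the last algebra, nilpotent matrices are skew-adjoint, and give the first kind.

Let $\alpha_i$ be the rank on $V_i$ of $f$, or of $e$ for the third kind. Put $\beta=kd-\alpha$ and $|\alpha|=\sum\alpha_i$. After replacing $f$ by $1-f$ if necessary in the second kind, we have $0<|\alpha|\le k|d|/2$. If $\Gamma$ is disconnected, then $\alpha$ is $*$-invariant.

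\textbf{Counting without the involution:} For all three kinds, $[f,\Hom(V_j,V_i)]$ has dimension $\alpha_i\beta_j+\beta_i\alpha_j$. Put $x_i=\alpha_i/(kd_i)$. Then
\[
\dim[f,W]-\dim[f,S]=\sum_{i,j}b_{ij}\alpha_i\beta_j-2\sum_i\alpha_i\beta_i=k^2\psi(x),
\]
where
\[
\psi(x)=\tfrac12\sum_{i,j}b_{ij}d_id_j(x_i-x_j)^2+\sum_id_i\rho_i\,x_i(1-x_i).
\]
Consider the compact set of $x\in[0,1]^\Gamma$ with $\sum d_ix_i\le|d|/2$, where we also require $*$-invariance if $\Gamma$ is disconnected. On this set, $\psi$ vanishes only at $0$. Near $0$, its second sum is at least a positive multiple of $\sum d_ix_i$. Hence $\psi(x)\ge c\sum d_ix_i$ on the whole set, for some $c>0$. So
\begin{equation}\label{gap}
\dim[f,W]-\dim[f,S]\ge ck|\alpha|.
\end{equation}

\textbf{The correction due to the involution:} The traces of $*$ on $[f,W]$ and on $[f,S]$ are at most $c'|\alpha|$ in absolute value. To see this, split $W$ (or $S$) into minimal $*$-stable sub-bimodules. Their number is bounded independently of $k$. A summand consisting of two simple bimodules exchanged by $*$ contributes nothing to the trace. Any other summand is $V_i\otimes V_i$, with $a(v\otimes w)b=av\otimes b^*w$. By Schur's lemma, $*$ acts on it as plus or minus the flip. Split $V_i$ into Jordan blocks $U_1,U_2,\dots$ for $f$, each of dimension at most $2$. The map $[f,\cdot]$ preserves each $U_r\otimes U_s$. Only the terms with $r=s$ and $f|_{U_r}\ne0$ contribute to the trace. There are at most $2|\alpha|$ of them, and each has dimension at most $4$.

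If $f^*=\epsilon f$, then $*$ acts as $-\epsilon$ on $[f,W^+]$ and as $\epsilon$ on $[f,W^-]$, and likewise for $S$. Therefore
\[
\dim[f,W^+]\ge\tfrac12\bigl(\dim[f,W]-c'|\alpha|\bigr),\qquad
\dim[f,S^-]\le\tfrac12\bigl(\dim[f,S]+c'|\alpha|\bigr).
\]

\textbf{Choosing the three elements:} The possible $f$ lie in finitely many conjugacy classes of $S$. Within one class, the variety defined by $f^*=\epsilon f$ has its tangent space at $f$ inside $[f,S^-]$. So the second estimate bounds its dimension. For each such $f$, the elements of $W^+$ commuting with $f$ have codimension $\dim[f,W^+]$. By \eqref{gap}, once $ck>2c'$ the elements of $W^+$ commuting with some such $f$ lie in a proper subvariety. So some $H_0\in W^+$ has commutant $Z$.

Next, $W^+\cap[S,H_0]=[S^-,H_0]$, and
\[
\dim W^+-\dim S^-=\tfrac14k^2\sum_id_i\rho_i+O(k).
\]
For large $k$ we can therefore choose $H_1,H_2\in W^+$ which are independent modulo $[S,H_0]$. This finishes the connected case. In the other case, let $z$ be the idempotent of one component, so that $z+z^*=1$. If $z(c_1H_1+c_2H_2)\in[S,H_0]$ for scalars $c_1,c_2$, then adding the adjoint shows that $c_1=c_2=0$. Since $[S,H_0]$ is stable under $Z$, the map $\Phi$ is again injective.
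\end{proof}

We now use a slice argument, with estimates that do not depend on the size of the matrices.

\begin{lemma}\label{sswild}
If $S$ is semisimple and the pair $(S,W)$ is not classic, then it is wild.
\end{lemma}
\begin{proof}
A pair with a wild corner is wild, by the cancellation in section \ref{sec:prelim}. So we may take $H_0,H_1,H_2$ as in lemma \ref{brick}. We show that $H_0,\tau H_1,\tau H_2$ satisfy definition \ref{def:wild} for a small $\tau>0$.

Suppose that $gH(X)=H(Y)g$ with $g$ invertible. Write $g=y+z$, with $y\in Z^c\otimes\C^{m\times m}$ and $z\in Z\otimes\C^{m\times m}$. Then
\[
(\Phi\otimes\mathrm{id})\bigl(y,\ \tau(zX_1-Y_1z),\ \tau(zX_2-Y_2z)\bigr)
=\tau\sum_{l=1}^2\bigl((H_l\otimes Y_l)y-y(H_l\otimes X_l)\bigr).
\]
Fix Hilbert norms on $S_\C$ and $W_\C$, and tensor them with the Frobenius norm. The left side has norm at least $c\|y\|$, and the right side has norm at most $\tau C\|y\|$. Here $c,C>0$ are independent of $m$, $X$, $Y$ and $\tau$. Taking $\tau<c/C$ forces $y=0$, and then $zX_l=Y_lz$ for $l=1,2$.

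Any one component of $z$ is now an invertible complex matrix intertwining $X$ and $Y$. Some real linear combination $P$ of its real and imaginary parts is also invertible. As the $X_l$ and $Y_l$ are symmetric, $P^TP$ commutes with both $X_l$. So we can take $O=P(P^TP)^{-1/2}$.
\end{proof}

\begin{proposition}\label{wild}
If some layer of some tower is not classic, then $(\A,\M)$ is wild. Every wild pair satisfies $\mu(n)\ge cn^2$ for some $c>0$ and all large $n$.
\end{proposition}
\begin{proof}
Let $(S,W)$ be the $j$th layer of a tower for $(p,H)$, and suppose that it is not classic. Lemma \ref{sswild} gives $h_0,h_1,h_2\in\Her_k(W)$ which witness its wildness. Choose a self-adjoint $K_0\in H\otimes I_k+N_j^{k\times k}$ with symbol $h_0$, and self-adjoint lifts $K_1,K_2\in N_j^{k\times k}$ of $h_1,h_2$. Then $K(X)$ has symbol $h(X)$. By lemma \ref{rigid}, a similarity over $E_0$ from $K(X)$ to $K(Y)$ has entries in $E_j$, and so does its inverse. By \eqref{symbol}, $h(X)$ and $h(Y)$ are then similar. So the corner $(E_0,N_0)$ is wild, and hence so is $(\A,\M)$.

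Now take any wild pair, with $k$ and $H(X)$ as in definition \ref{def:wild}, and let $m=\lfloor n/k\rfloor$. Let $\Sigma\subseteq\Her_n(\M)$ be a semialgebraic set meeting every class. By semialgebraic choice, there is a semialgebraic map sending $X$ to an element of $\Sigma$ unitarily similar to $H(X)\oplus0$. By cancellation, each fibre lies in an orbit of the orthogonal group. So $\dim\Sigma\ge m(m+1)-m(m-1)/2\ge m^2/2$.
\end{proof}

\section{Proving the linear bound when every layer is classic}\label{sec:tame}

Throughout this section, we assume that every layer of every tower is classic.

\subsection{Measuring parameters by transcendence degree}

\textbf{Background from model theory:} Fix a cardinal $\kappa>2^{\aleph_0}$ and a real closed field $\RR\supset\R$ which is $\kappa$-saturated and strongly $\kappa$-homogeneous. Call $\F$ \emph{small} if it is a real closed subfield of $\RR$ which contains $\R$ and has finite transcendence degree over $\R$. We refer to this number as the \emph{degree} of $\F$. Put $G_\F=\operatorname{Aut}(\RR/\F)$ and $G=G_\R$. We use three standard facts \cite{BCR,TZ}.
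\begin{enumerate}
\item[(F1)] A first-order statement with parameters in a small field $\F$ holds in $\F$ exactly when it holds in $\RR$ (Tarski's principle).
\item[(F2)] A semialgebraic subset of $\RR^k$ which is invariant under $G_\F$ is defined over $\F$.
\item[(F3)] A cover of $\RR^k$ by semialgebraic sets defined over $\R$ has a finite subcover.
\end{enumerate}

We extend the scalars of $\A$ and $\M$ to $\RR$ without changing notation. The group $G$ acts on coefficients, and commutes with $*$. For fixed $n$ and $L$, a tower consists of $p$, $H$ and finitely many subspaces of fixed finite-dimensional spaces. Its layers have finitely many possible quivers, and these can be read off from the dimensions of the subspaces cut out by central idempotents. So the statement that all these layers are classic is first-order. By (F1), our assumption remains true over $\RR$.

A \emph{configuration} is a finite tuple of elements and affine subspaces of $\A^{n\times n}$ and $\M^{n\times n}$. Invertible matrices act on configurations by conjugation.

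\begin{lemma}\label{descent}
Consider a conjugacy class of configurations, or a unitary similarity class of self-adjoint matrices. If it has finitely many images under $G_\F$, for a small field $\F$, then it has a member defined over $\F$ and is fixed by $G_\F$.
\end{lemma}
\begin{proof}
Fix real bases, and encode an affine subspace by the orthogonal projection onto it. The class is then a semialgebraic set. The union of its images is defined over $\F$ by (F2), and has a point over $\F$ by (F1). The image which contains this point is fixed by $G_\F$. So it is the only image.
\end{proof}

\begin{lemma}\label{two}
Let $S$ be a semisimple algebra and $W$ a bimodule, both defined over a small field $\F$, with $(S,W)$ classic. Let $h\in W$ have coefficients in $\RR$, and suppose that its commutant is a local algebra. Then there is a small field $\F'\supseteq\F$, of transcendence degree at most $2$ over $\F$, such that $\gamma h$ is conjugate to $h$ by a unit of $S$ for all $\gamma\in G_{\F'}$.
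\end{lemma}
\begin{proof}
The commutant modulo its radical is $\RR$, $\RR(\sqrt{-1})$ or the quaternions over $\RR$. So over $\RR(\sqrt{-1})$, the representation $h$ is $Y$, $Y\oplus\overline Y$ or $Y\oplus Y$. Here $Y$ is indecomposable and $\overline Y$ is its complex conjugate. The identification with quiver representations can be made over the algebraically closed field $\F(\sqrt{-1})$. Since the quiver is classic, $Y$ can be defined over $\F(\sqrt{-1},\lambda)$ for one scalar $\lambda$.

Let $\F'$ be the real closure in $\RR$ of $\F(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$. Extend $\gamma\in G_{\F'}$ so that it fixes $\sqrt{-1}$. It fixes the isomorphism class of $Y$, and it commutes with complex conjugation. So $\gamma h$ and $h$ are conjugate over $\RR(\sqrt{-1})$. The intertwiners form a linear space defined over $\RR$, in which invertibility is a nonempty Zariski open condition. Hence there is an invertible intertwiner over $\RR$.
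\end{proof}

\subsection{One tower for all the conjugates of a matrix}

Fix a nonzero self-adjoint idempotent $p\in\A^{n\times n}$ and a self-adjoint $H=pHp$, both over $\RR$. Put
\[
\ell=\dim_\RR p\A^n,\qquad L=2\ell-1.
\]
Let $T$ be the orbit of $(p,H)$ under $G$. It is usually infinite. We write its elements as $s=(p_s,H_s)$. For $s,t\in T$, define
\begin{align*}
E_0(s,t)&=p_s\A^{n\times n}p_t,\qquad N_0(s,t)=p_s\M^{n\times n}p_t,\\
N_{j+1}(s,t)&=\sum_{u\in T}\bigl(J_j(s,u)N_j(u,t)+N_j(s,u)J_j(u,t)\bigr),\\
E_{j+1}(s,t)&=\{x\in E_j(s,t):xH_t-H_sx\in N_{j+1}(s,t)\}.
\end{align*}
Here $J_j$ has the following meaning. For a finite $\Omega\subseteq T$, the block matrices indexed by $\Omega$ with $(s,t)$ entry in $E_j(s,t)$ form an algebra $E_j^\Omega$. We let $J_j(s,t)$ be the $(s,t)$ part of its radical $J_j^\Omega$. This does not depend on the choice of $\Omega\ni s,t$, because $\rad(eEe)=e(\rad E)e$ for any idempotent $e$ of an algebra $E$.

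Define $N_j^\Omega$ in the same way. By induction, $N_{j+1}^\Omega$ is a $*$-stable $E_j^\Omega$-sub-bimodule of $N_j^\Omega$ which contains $J_j^\Omega N_j^\Omega+N_j^\Omega J_j^\Omega$. So for every finite $\Omega$ we have a tower for $\bigoplus_{s\in\Omega}(p_s,H_s)$. The $(s,t)$ part of the bimodule in its $j$th layer is
\[
W_j(s,t)=N_j(s,t)\big/\bigl(N_{j+1}(s,t)+\{xH_t-H_sx:x\in J_j(s,t)\}\bigr),
\]
which again does not depend on $\Omega$. The whole construction is equivariant under $G$.

\begin{lemma}\label{stop}
We have $N_L(s,t)=0$ for all $s,t\in T$.
\end{lemma}
\begin{proof}
We first get a crude bound on nilpotency, and then improve it using $G$.

\textbf{The radicals are nilpotent, uniformly in $\Omega$:} For $J_0^\Omega$ this is clear, since its entries lie in $\rad\A$. For the inductive step, consider the symbol $h$ of $\bigoplus_{s\in\Omega}H_s$ in the $j$th layer, as a quiver representation over $\RR(\sqrt{-1})$. It is the direct sum of the subrepresentations cut out by the idempotents $\bar p_s$. Each of these has total dimension at most $\ell$. Indeed, orthogonal idempotents lift modulo the radical, and $p_s$ cannot be a sum of more than $\ell$ nonzero orthogonal idempotents.

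The Harada--Sai lemma \cite{HS} says that a composite of $2^\ell-1$ non-isomorphisms between indecomposable modules of length at most $\ell$ is zero. So the radical of the commutant of $h$ has $2^\ell$th power zero. By lemma \ref{lift}, $E_{j+1}^\Omega$ maps onto this commutant. It follows that $(J_{j+1}^\Omega)^{2^\ell}\subseteq J_j^\Omega$, which completes the induction.

Put $\nn=J_0+\dots+J_L$. Each $J_i^\Omega$ is an ideal of $E_i^\Omega$, and this algebra contains all the later radicals. So if $(J_{i+1}^\Omega+\dots+J_L^\Omega)^a=0$, then $(J_i^\Omega+\dots+J_L^\Omega)^a\subseteq J_i^\Omega$. By downward induction on $i$, some power of $\nn^\Omega$ vanishes, with an exponent independent of $\Omega$.

\textbf{The exponent is at most $\ell$:} Define
\[
V_0(s)=p_s\A^n,\qquad V_{k+1}(s)=\sum_{t\in T}\nn(s,t)V_k(t).
\]
These spaces decrease with $k$, and we have just shown that they eventually vanish. Since $G$ is transitive on $T$, the dimension of $V_k(s)$ does not depend on $s$. If it is the same for $k$ and $k+1$, then $V_{k+1}(s)=V_k(s)$ for \emph{every} $s$. The chain is then constant from $k$ onwards, so $V_k=0$. Thus the dimension falls strictly until it reaches zero, and $V_\ell=0$. This says that every product of $\ell$ composable elements of $\nn$ is zero.

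Finally, $N_L\subseteq\sum_{a+b=L}\nn^aN_0\nn^b$, and in each term $a\ge\ell$ or $b\ge\ell$.
\end{proof}

\subsection{Each step adds at most two parameters to a block}

A \emph{$j$-piece} $(s,e)$ consists of $s\in T$ and an idempotent $e\in E_j(s,s)$. Two $j$-pieces $(s,e)$ and $(t,f)$ are \emph{$j$-isomorphic} if there are $x\in eE_j(s,t)f$ and $y\in fE_j(t,s)e$ with $xy=e$ and $yx=f$. A \emph{$j$-block} is the $j$-isomorphism class of a piece whose idempotent is primitive in $E_j(s,s)$. Every piece is a sum of at most $\ell$ blocks, and the multiset of these blocks determines it up to $j$-isomorphism. The group $G$ acts on pieces and on blocks.

The next lemma describes $j$-isomorphism by a finite amount of data, so that lemma \ref{descent} can be applied. Attach to a $j$-piece the configuration
\[
c_j(s,e)=\bigl(e,\ eH_se+eN_j(s,s)e\bigr).
\]

\begin{lemma}\label{config}
Two $j$-pieces $(s,e)$ and $(t,f)$ are $j$-isomorphic if and only if $c_j(s,e)$ and $c_j(t,f)$ are conjugate. In that case, the conjugation can be chosen so that it also takes $fE_j(t,t)f$ to $eE_j(s,s)e$, and $fN_{j+1}(t,t)f$ to $eN_{j+1}(s,s)e$.
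\end{lemma}
\begin{proof}
Let $x,y$ give a $j$-isomorphism. By Krull--Schmidt, $I-e$ and $I-f$ are equivalent idempotents of $\A^{n\times n}$. So there is an invertible $g$ with $gf=x$ and $fg^{-1}=y$. On matrices $a=faf$, conjugation by $g$ is $a\mapsto xay$. It matches up the subspaces in question, because $N_j$ and $N_{j+1}$ are $E_j$-bimodules. It also satisfies
\[
xH_ty-eH_se=e(xH_t-H_sx)y\in eN_j(s,s)e.
\]

Conversely, let $g$ conjugate $c_j(t,f)$ to $c_j(s,e)$. Put $x=gf=eg$, $K_t=fH_tf$ and $K_s=gK_tg^{-1}$. Then $xK_t=K_sx$, so
\[
xH_t-H_sx=x(fH_t-K_t)-(H_se-K_s)x.
\]
The two bracketed terms lie in $N_j(t,t)$ and $N_j(s,s)$, since $[f,H_t]$, $[e,H_s]$ and $K_s-eH_se$ do. As in lemma \ref{rigid}, $x\in E_i(s,t)$ implies $x\in E_{i+1}(s,t)$ for $i<j$. So $x\in E_j(s,t)$. By symmetry, $y=g^{-1}e$ lies in $E_j(t,s)$.
\end{proof}

Call two distinct $j$-blocks, represented by $(s,e)$ and $(t,f)$, \emph{neighbours} if $eW_j(s,t)f\ne0$ or $fW_j(t,s)e\ne0$. This relation does not depend on the representatives, and is preserved by $G$. The blocks with a representative over a finite set $\Omega$ correspond to the simple factors of $E_j^\Omega/J_j^\Omega$. Each factor gives at most two vertices in the quiver of the layer, and this quiver is classic. As $\Omega$ is arbitrary, \emph{every block has at most eight neighbours}.

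\begin{lemma}\label{count}
Every $j$-block is fixed by $G_\F$ for some small field $\F$ of degree at most $2j$.
\end{lemma}
\begin{proof}
There are finitely many $0$-blocks, since $\A^{n\times n}$ has finitely many conjugacy classes of primitive idempotents. By lemmas \ref{descent} and \ref{config}, each is fixed by $G$.

Assume the claim for $j$, and let $(s,e)$ represent a $(j+1)$-block. Put
\[
E=eE_j(s,s)e,\quad N=eN_j(s,s)e,\quad N'=eN_{j+1}(s,s)e,\quad K=eH_se.
\]
Since $e\in E_{j+1}(s,s)$, both $eH_s$ and $H_se$ are congruent to $K$ modulo $N_{j+1}(s,s)$. It follows that $(E,N,N',K)$ is a step, that its next algebra is $eE_{j+1}(s,s)e$, and that its layer $(S,W)$ has $W=eW_j(s,s)e$. The quiver of this layer is a full subquiver of a classic quiver, so it is classic. The next algebra is local because $e$ is primitive. By lemma \ref{lift}, the symbol of $K$ has a local commutant, whichever symbol map we use.

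\textbf{Joining old blocks together costs no parameters:} Regard $(s,e)$ as a $j$-piece. Its $j$-blocks form a connected set under the neighbour relation. Otherwise a nontrivial central idempotent of $S$ would commute with all of $W$, and the commutant would not be local.

Choose one of these blocks, say $v$, and a small field $\F$ of degree at most $2j$ such that $G_\F$ fixes $v$. For every $\gamma\in G_\F$, the piece $(\gamma s,\gamma e)$ is a sum of at most $\ell$ blocks, all within distance $\ell$ of $v$. There are only finitely many such blocks. So these pieces fall into finitely many $j$-isomorphism classes. By lemma \ref{config}, the conjugacy class of the configuration
\[
(e,\ E,\ K+N,\ N')
\]
has finitely many images under $G_\F$. By lemma \ref{descent}, we may conjugate the whole step so that this configuration is defined over $\F$. Doing so does not change the conjugacy class of $c_{j+1}(s,e)=(e,K+N')$.

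\textbf{The new symbol costs at most two parameters:} The affine space $K+N$ now has a point over $\F$. Using it as a base point, we get a layer $(S,W)$ and a symbol map $\sigma$ which are defined over $\F$. Apply lemma \ref{two} to $\sigma(K)$, obtaining a small field $\F'$ of degree at most $2j+2$.

For $\gamma\in G_{\F'}$, we have $\gamma K\in K+N$, and $\sigma(\gamma K)=\gamma\sigma(K)$ is conjugate to $\sigma(K)$. By lemma \ref{lift}, some unit $g$ of $E$ conjugates $\gamma K+N'$ to $K+N'$. So $g+I-e$ conjugates $\gamma(e,K+N')$ to $(e,K+N')$. By lemma \ref{config}, $\gamma$ fixes the $(j+1)$-block we started with.
\end{proof}

\subsection{Returning to unitary similarity over $\R$}

The following fact is standard (compare \cite{QSS,S88}), and has a short proof.

\begin{lemma}\label{finite}
Over a real closed field, the self-adjoint matrices similar to a given self-adjoint $H$ form finitely many unitary similarity classes.
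\end{lemma}
\begin{proof}
Let $E$ be the commutant of $H$. If $gHg^{-1}$ is self-adjoint, then $g^*g\in E$. If $g_1^*g_1=a^*g_2^*g_2a$ for a unit $a$ of $E$, then $g_2ag_1^{-1}$ is unitary, and takes $g_1Hg_1^{-1}$ to $g_2Hg_2^{-1}$. So it suffices to show that the self-adjoint units $c$ of $E$ form finitely many orbits under $c\mapsto a^*ca$. The differential $x\mapsto x^*c+cx$ maps $E$ onto $E^+$. So all the orbits are open semialgebraic sets. Each is therefore a union of semialgebraically connected components of the set of self-adjoint units, and there are finitely many components \cite{BCR}.
\end{proof}

\begin{proposition}\label{tame}
If every layer of every tower is classic, then $\mu(n)\le4n\dim\A$ for all $n$.
\end{proposition}
\begin{proof}
Let $H$ be a self-adjoint $n\times n$ matrix with coefficients in $\RR$. Write $I=p_1+\dots+p_r$, where the $p_a$ are orthogonal, and are minimal among the nonzero self-adjoint idempotents commuting with $H$. Put $\ell_a=\dim p_a\A^n$, so that $\sum\ell_a=n\dim\A$.

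Apply the construction above to $s=(p_a,p_aH)$, with $L=2\ell_a-1$. By lemmas \ref{stop} and \ref{rigid}, $E_L$ consists exactly of the intertwiners. In particular $E_L(s,s)$ is the commutant of $p_aH$ in its corner. Its semisimple quotient has no nontrivial self-adjoint idempotent. Indeed, such an idempotent would lift to an idempotent polynomial in a self-adjoint element, contradicting the minimality of $p_a$. So the simple factors of the quotient form one orbit under $*$. This means that all the $L$-blocks of $(s,p_a)$ are represented by $(s,e)$ or $(s,e^*)$, for a single primitive idempotent $e$.

Lemma \ref{count} gives a small field $\F_a$, of degree at most $2L\le4\ell_a$, whose automorphism group $G_{\F_a}$ fixes the first of these blocks. Taking adjoints shows that it fixes the second too. So $\gamma(p_a,p_aH)$ is isomorphic to $(p_a,p_aH)$ for all $\gamma\in G_{\F_a}$.

Let $\F$ be the real closure of the compositum of the $\F_a$. Its degree is at most $4n\dim\A$. Adding up the isomorphisms, we see that $\gamma H$ is similar to $H$ for all $\gamma\in G_\F$. By lemmas \ref{finite} and \ref{descent}, $H$ is unitarily similar to a matrix with coefficients in $\F$. That matrix lies on an algebraic subset of $\Her_n(\M)$ which is defined over $\R$ and has dimension at most $4n\dim\A$.

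As $H$ was arbitrary, the unitary orbits of such algebraic sets cover $\Her_n(\M)$ over $\RR$. By (F3), finitely many of the sets suffice. By (F1), the real points of their union meet every unitary similarity class over $\R$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Propositions \ref{wild} and \ref{tame} give everything but the last sentence of case 1. For a matrix $H$ with real coefficients, the orbit $T$ of $(I,H)$ is a single point, and our construction gives the radical tower. By lemma \ref{stop}, this tower has $N_L=0$ for $L=2n\dim\A-1$. Now apply proposition \ref{reduce}.
\end{proof}

\section{Spectral theorems with blocks of bounded size, and the algebras $Cl_{p,q,r}(\R)$}

We return to real scalars. Call $\A$ \emph{positive modulo the radical} if $\A/\rad\A$ is $*$-isomorphic to an algebra of real matrices with the transpose as its involution. For these algebras, tameness gives a spectral theorem of the familiar kind.

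\begin{theorem}\label{positive}
Let $(\A,\M)$ be a pair with $\A$ positive modulo the radical. Exactly one of the following holds.
\begin{enumerate}
\item There is a constant $b$ such that every self-adjoint matrix over $\M$ is unitarily similar to a direct sum of matrices of size at most $b$.
\item The pair is wild.
\end{enumerate}
\end{theorem}
\begin{proof}
Case 1 implies $\mu(n)=O(n)$, so it excludes case 2. Suppose that the pair is not wild. By theorem \ref{main}, all layers are classic. Take the radical tower of $H\in\Her_n(\M)$.

\textbf{The tower has bounded length:} A real matrix algebra closed under the transpose is semisimple. So the image of $E_j$ in $(\A/\rad\A)^{n\times n}$ is semisimple, and $J_j=E_j\cap(\rad\A)^{n\times n}$. If $(\rad\A)^\nu=0$, then $N_L=0$ for $L=2\nu-1$. The algebra $E_L$ is then the commutant of $H$.

\textbf{Each step at most doubles the size of a block:} In a layer $(S,W)$, the algebra $S$ is again an algebra of real matrices with the transpose. The conjugate-linear extension of $*$ therefore fixes every simple factor of $S_\C$, and so $a_{ij}=a_{ji}$. A connected classic quiver with this symmetry is a point, a loop, or two vertices with one arrow in each direction.

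The commutant of $\sigma(H)$ is $*$-stable, and hence semisimple. So every indecomposable summand of the complex representation $\sigma(H)$ has endomorphism algebra $\C$. For our three quivers, such a representation has total dimension at most $2$. By lemma \ref{lift}, a primitive idempotent of $E_{j+1}\otimes\C$ is thus a sum of at most two orthogonal primitive idempotents of $E_j\otimes\C$.

Write $I=\sum p_a$, with the $p_a$ orthogonal minimal self-adjoint idempotents of $E_L$. By positivity, $p_aE_Lp_a$ modulo its radical is $\R$, $\C$ or $\mathbb H$. So $p_a$ is a sum of at most two primitive idempotents of $E_L\otimes\C$. The range of a primitive idempotent of $E_0\otimes\C$ has complex dimension at most $\dim\A$. Hence $\dim p_a\A^n\le2^{L+1}\dim\A$.

\textbf{Collecting the blocks into matrices:} The projective modules $p_a\A^n$ belong to a finite list $P_1,\dots,P_r$, which is independent of $n$ and $H$. By Krull--Schmidt, the condition $\bigoplus P_i^{c_i}\cong\A^m$ is a system of homogeneous linear equations in the non-negative integers $c_1,\dots,c_r,m$. By Gordan's lemma, its solutions form a finitely generated monoid. So we can group the $p_a$ into self-adjoint idempotents $q_1,q_2,\dots$ whose ranges are free, of rank at most a constant $b$.

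Let the columns of $Q_l$ be a basis of $q_l\A^n$. Then $Q_l^*Q_l$ is positive definite modulo the radical. It therefore has an inverse square root which is a real polynomial in it. Placing the matrices $Q_l(Q_l^*Q_l)^{-1/2}$ side by side gives a unitary $U$. Since $q_lHq_{l'}=0$ for $l\ne l'$, the matrix $U^*HU$ is a direct sum of the required form.
\end{proof}

As in \cite{G22}, equip the Clifford algebra $Cl_{p,q,r}(\R)$ with an involution which fixes the generators of square $1$, negates those of square $-1$, and either fixes or negates those of square $0$.

\begin{corollary}
The alternative of theorem \ref{positive} holds for every finite-dimensional $*$-bimodule over $Cl_{p,q,r}(\R)$ with such an involution. If $r\ge2$, then the pair is wild when $\M$ is the radical or the whole algebra.
\end{corollary}
\begin{proof}
The quotient by the radical is $Cl_{p,q,0}(\R)$. In its left regular representation, with the basis of monomials, the involution is the transpose. So theorem \ref{positive} applies.

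Take $\M=\rad\A$. The first layer of the radical tower of the $1\times1$ zero matrix is $(S,W)=(\A/\M,\M/\M^2)$, and $\dim W=r\dim S$. A classic pair has $\dim W\le\dim S$, by the eigenvalue condition applied to the vector $(\dim V_i)$. So for $r\ge2$ the pair is wild. The same three matrices witness wildness for $\M=\A$.
\end{proof}

The restriction in \cite{G22} to at most one nilpotent generator is therefore unavoidable for spectral theorems with blocks of bounded size.

\end{document}
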